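# On the Scaling Laws Attainable by Rational Recursions in Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $z$-transform turns linear recursions whose coefficients are rational in the iteration index $k$ into differential equations. On quadratic problems of spectral dimension $\omega$, such recursions converge at rates $k^{-E(\omega)}$, with $E(\omega)=\omega$ for gradient descent and $E(\omega)=\min\{2\omega,\omega+\rho\}$ for Nesterov acceleration. We ask which functions $E$ can occur when the memory is finite but arbitrary and errors are amplified at most polynomially. We show that acceleration always saturates: $E(\omega)-\omega$ is bounded from above. It is also quantized: the only possible slopes larger than one are $2,\frac32,\frac43,\frac54,\dots$ Explicit chains of momentum recursions attain all these slopes, which gives a complete list of the scaling laws that are never worse than that of gradient descent. Both restrictions fail for unstable recursions.

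## 1. Introduction

On an infinite-dimensional quadratic problem, a first-order method typically converges like a power of the number $k$ of iterations. The exponent depends on the problem through its spectral dimension $\omega$ (Berthier et al., 2020). Each method thus has a *scaling law*, a function $E$ such that the excess objective decays like $k^{-E(\omega)}$.

Bach (2026) computes such laws with the $z$-transform, and points out that this tool suits linear recursions whose coefficients are rational functions of $k$. The laws found there include $\omega$ for gradient descent and $\min\{\omega,2\}$ for averaged gradient descent. For Nesterov acceleration with momentum $1-2\rho/(k+2\rho-1)$, the law is $\min\{2\omega,\omega+\rho\}$, proved there for $\rho=1$ and conjectured in general.

In these examples, the only slope larger than one is $2$, and the gain over gradient descent stays bounded as $\omega$ grows. Our goal is to find out how much of this is forced: *which scaling laws can a recursion with rational coefficients have?* For stable recursions that are never slower than gradient descent, the answer is exactly the functions

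$$
E(\omega)=\min\Big\{2\omega,\ \tfrac32\omega+\kappa_2,\ \tfrac43\omega+\kappa_3,\ \dots,\ \big(1+\tfrac1n\big)\omega+\kappa_n,\ \omega+\rho\Big\},\tag{1}
$$

with $n\geqslant1$ and $\kappa_2,\dots,\kappa_n,\rho\in[0,\infty)$.

The limit $2\omega$ for methods with predetermined coefficients is classical (Nemirovskiy and Polyak, 1984; Velikanov and Yarotsky, 2024). The loss of acceleration at large $\omega$ is known for particular recursions, namely the $\nu$-methods (Brakhage, 1987; Hanke, 1991) and Nesterov's method (Neubauer, 2017; Kindermann, 2021). The closest results for whole classes of methods concern *constant* coefficients, which cannot accelerate with finite memory (Arjevani and Shamir, 2016; Yarotsky and Velikanov, 2024). With infinite memory, in contrast, every slope in $(1,2)$ is available (Yarotsky, 2025). We extend the obstructions from constant to rational coefficients, a class in which acceleration does occur. To our knowledge, the discreteness of the slopes has not been observed before.

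**Contributions and paper outline.**

- In Section 2, we define stable rational methods and state the main theorems.
- In Section 3, we build a method with memory $2n$ and rate $k^{-(1+1/n)\omega}$, and we realize every law in Eq. (1).
- In Section 4, we prove that every stable rational method saturates.
- In Sections 5 and 6, we prove that no other slope larger than one can occur. The reason is that stability forces the irregularity of an associated differential system to be an integer.
- In Section 7, we give unstable rational methods with $E(\omega)=(2-1/n)\omega$ for all $\omega$.

## 2. Rational methods and their scaling laws

We minimize $F(\eta)=\frac12\langle\eta-\eta_*,H(\eta-\eta_*)\rangle$ on a Hilbert space, with a stepsize $\gamma$ such that the spectrum of $\gamma H$ lies in $[0,1]$. A linear method produces iterates $\eta_k-\eta_*=b_k(\gamma H)(\eta_0-\eta_*)$, where $b_k$ is a polynomial with $b_k(0)=1$. Its performance is

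$$
a_k=F(\eta_k)=\int_0^1b_k(\lambda)^2\,d\sigma(\lambda),
$$

where $\sigma$ is the spectral measure of the initial excess objective. We let the spectral dimension vary as follows.

**(A1)** We have $d\sigma(\lambda)=\lambda^\omega d\nu(\lambda)$ with $\omega>0$, where $\nu$ is a fixed measure on $(0,1]$. For some $\Lambda>1$, the mass $\nu((\lambda/\Lambda,\lambda])$ is bounded above for $\lambda\in(0,1]$, and bounded away from zero for small $\lambda$.

Up to constant factors, this covers both models of Bach (2026, Section 3): the continuous one, with $d\nu=d\lambda/\lambda$, and the discrete one, with mass $1/i$ at eigenvalues $\lambda_i\propto i^{-\alpha}$. The *scaling law* of a method is

$$
E(\omega)=\sup\{e\in\mathbb R:\ a_k=O(k^{-e})\}.
$$

Throughout, $C$ denotes a constant that may change from line to line, and $\asymp$ denotes equality up to constant factors. We write

$$
s_n=1+\tfrac1n\quad(n\geqslant1),\qquad s_0=\infty .
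$$

Let $\mathcal P=\mathbb R(k)[\lambda]$ be the ring of polynomials in $\lambda$ whose coefficients are rational functions of $k$.

**Definition 1.** A *rational method* with memory $m$ is given by

$$
w_{k+1}=A_k(\lambda)w_k,\qquad b_k(\lambda)=c_k(\lambda)^\top w_k,\qquad k\geqslant k_0\geqslant1,
$$

where $A\in\mathcal P^{m\times m}$ and $c\in\mathcal P^m$ have no pole at any $k\geqslant k_0$, $w_{k_0}\in\mathbb R[\lambda]^m$, and $b_k(0)=1$. It is *stable* if the propagators $\Phi(k,j)=A_{k-1}\cdots A_j$ satisfy

$$
\|\Phi(k,j)\|\leqslant Ck^C\qquad\text{for all }k\geqslant j\geqslant k_0,\ \lambda\in[0,1].
$$

Such a method can be run with bounded storage and a bounded number of gradient evaluations per iteration. Indeed, $(w_k(\lambda)-w_k(0))/\lambda$ satisfies the same recursion with a known forcing term, and it can be applied to $\gamma F'(\eta_0)$. The coefficients may be unbounded in $k$.

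Stability only asks that an error made at one iteration be amplified at most polynomially. It clearly holds for gradient descent, with or without averaging. It also holds for Nesterov's recursion with momentum in $[0,1]$, since $\lambda\theta_k^2+(\theta_k-\theta_{k-1})^2$ is non-increasing along every scalar solution $\theta_k$.

**Theorem 2 (Saturation and quantization).** *Assume (A1). The scaling law of a stable rational method is concave, and there is $\rho<\infty$ such that*

$$
E(\omega)\leqslant\min\{2\omega,\omega+\rho\}\qquad\text{for all }\omega>0.
$$

*Where its slope exceeds one, $E$ is piecewise linear, with finitely many pieces and with slopes in $\{s_1,s_2,\dots\}$.*

**Theorem 3 (Classification).** *Assume (A1). A function $E$ with $E(\omega)\geqslant\omega$ for all $\omega>0$ is the scaling law of a stable rational method if and only if it has the form of Eq. (1).*

These statements have two direct consequences.

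- Nesterov's method with parameter $\rho$ has $E(\omega)\geqslant\min\{2\omega,\omega+\rho\}$, by the bound $b_k(\lambda)^2\leqslant C(1-\lambda)^{k-1}\min\{1,(k^2\lambda)^{-\rho}\}$ of Kindermann (2021, Theorem 1, Eq. (13) and Proposition 2). Hence every stable rational method, whatever its memory, is matched or beaten *at all spectral dimensions simultaneously* by one member of Nesterov's family.
- There is a gap below full acceleration. A stable rational method with $E(\omega)>\frac32\omega$ for a single $\omega$ has slope $2$ near $\omega=0$.

## 3. Chains of momentum recursions

A friction of order $k^{-1/2}$ is not rational. A conservative coupling of that strength between two variables is allowed, because rescaling one of them replaces the two coupling coefficients by $1$ and $1/k$. We therefore use a chain whose couplings alternate between $\sqrt\lambda$ and $k^{-1/2}$, like the alternating chain of Su, Schrieffer and Heeger (1979). For small $\lambda k$, its lowest frequency is of order $\lambda^{n/2}k^{(n-1)/2}$, which exceeds $1/k$ when $\lambda>k^{-s_n}$.

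Fix $n\geqslant1$ and $d>0$. The state is $(P,Q)\in\mathbb R^n\times\mathbb R^n$, with $P=(1,0,\dots,0)$ and $Q=0$ at time $k_0$. With $P_{n+1}=\tilde Q_0=0$, the step from $k$ to $k+1$ is

$$
\begin{aligned}
\tilde Q_i&=\big(1-\tfrac dk\big)Q_i+P_i+\tfrac1kP_{i+1},\\
\tilde P_i&=P_i-\lambda\tilde Q_i-\tilde Q_{i-1},\\
(P_i,Q_i)&\leftarrow\big(1+\tfrac{i-1}{2k}\big)(\tilde P_i,\tilde Q_i).
\end{aligned}\tag{2}
$$

For $n=1$, this is a heavy-ball recursion. Define

$$
p_i=(\lambda/k)^{(i-1)/2}P_i,\qquad q_i=\sqrt\lambda\,(\lambda/k)^{(i-1)/2}Q_i,\qquad W_k=\|p\|^2+\|q\|^2,\qquad T=\lambda^{-1/s_n}.
$$

**Lemma 4 (Energy of the chain).** *For $k_0$ large enough, the following hold uniformly in $\lambda\in(0,1]$ and $k\geqslant k_0$.*

*(a) In the variables $(p,q)$, one step has norm at most $1+C(\lambda+1/k)$.*

*(b) There is $c_0\in(0,1)$ such that $P_1\geqslant1/2$ when $k\leqslant c_0T$.*

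*(c) We have $W_k\asymp(1+k/T)^{-d}$ when $k\leqslant1/\lambda$.*

**Proof.** Let $B=B_k=\sqrt\lambda\,I+k^{-1/2}S$, where $(Sp)_i=p_{i+1}$. One step consists of three operations:

1. the damping $q\mapsto(1-d/k)q$;
2. the map $\tilde q=q+Bp$, $\tilde p=p-B^\top\tilde q$;
3. multiplication by a diagonal matrix $I+O(k^{-2})$.

Its matrix is $I+Z+O(\lambda+1/k)$, where $Z$ is skew-symmetric and $\|Z\|^2=O(\lambda+1/k)$. This proves (a).

From now on $k\leqslant1/\lambda$, so that $\|B\|\leqslant2k^{-1/2}$. The second operation preserves

$$
G_k=\|p\|^2+\|q\|^2+q^\top B_kp=(1+O(k^{-1/2}))W_k .
$$

Since $B_{k+1}-B_k=O(k^{-3/2})$, we get

$$
G_{k+1}=G_k-\tfrac{2d}k\|q\|^2+O(k^{-3/2})W_k.\tag{3}
$$

Thus $W_k\leqslant C$ and $G_{k+1}\geqslant(1-C/k)G_k$, with $C$ independent of $k_0$.

Let $\xi_k\in\mathbb R^n$ have entries $(-\sqrt{\lambda k})^{i-1}$. Then $\|B_k\xi_k\|=k^{-1}(k/T)^{(n+1)/2}$ and $\|\xi_{k+1}-\xi_k\|=O(\sqrt{\lambda/k})$. In one step, $\xi_k^\top p$ therefore changes by

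$$
O\big(k^{-1}(k/T)^{(n+1)/2}+\sqrt{\lambda/k}+k^{-2}\big).
$$

Summing, and using $P_1=\xi_k^\top p+O(\sqrt{\lambda k})$, we obtain

$$
P_1=1+O\big((k/T)^{(n+1)/2}+\sqrt{\lambda k}+1/k_0\big).
$$

As $\lambda k\leqslant k/T$, this proves (b). With the two consequences of Eq. (3), it also proves (c) for $k\leqslant C_0T$, where $C_0\geqslant k_0$ is any fixed constant.

For larger $k$, we add a cross term to the energy, as is usual for damped oscillators (see, e.g., Su, Boyd and Candès, 2016). Let $\epsilon_k=(T/k)^{(n+1)/2}$. The formula $B_k^{-1}=\lambda^{-1/2}\sum_{i<n}(-S/\sqrt{\lambda k})^i$ gives

$$
\|B_k^{-1}\|=O(k\epsilon_k),\qquad\|B_{k+1}^{-1}-B_k^{-1}\|=O(\epsilon_k).
$$

The second operation increases $V_k=p^\top B_k^{-1}q$ by exactly $\|p\|^2-\|\tilde q\|^2$. Hence

$$
V_{k+1}=V_k+\|p\|^2-\|q\|^2+O(\epsilon_k+k^{-1/2})W_k.
$$

Put $\Gamma_k=G_k-\frac dkV_k=(1+O(\epsilon_k+k^{-1/2}))W_k$. For $C_0$ large and $k\geqslant C_0T$, combining with Eq. (3) gives

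$$
\Gamma_{k+1}=\big(1-\tfrac dk+O(\epsilon_k/k+k^{-3/2})\big)\Gamma_k .
$$

The error terms have a uniformly bounded sum, so $\Gamma_k\asymp(T/k)^d$. ∎

The *damped chain* is Eq. (2) followed by multiplication of the state by $(1-\lambda)^h$, for a fixed integer $h$. By part (a), we may choose $h$ so that each step with $k\geqslant\lfloor1/\lambda\rfloor$ contracts $(p,q)$ by a factor $e^{-\lambda}$. The energy $\bar W_k$ of the damped chain then satisfies

$$
\bar W_k\asymp(1+k/T)^{-d}\ \ \text{if }\lambda k\leqslant1,\qquad\bar W_k\leqslant Ce^{-\lambda k}(1+k/T)^{-d}\ \ \text{for all }\lambda\in(0,1].\tag{4}
$$

The damped chain is stable. Indeed, its propagators in the variables $(p,q)$ are bounded by $k^C$, and the change of variables costs only a power of $k$ when $\lambda\geqslant k^{-3}$. The entries of $\Phi(k,j)$ are polynomials of degree $O(k)$, so Markov's inequality for the derivative of a polynomial extends the bound from $[k^{-3},1]$ to $[0,1]$.

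**Proposition 5 (Intermediate acceleration).** *Assume (A1). The damped chain with output $b_k=P_1$ is a stable rational method with memory $2n$, and $a_k\asymp k^{-s_n\omega}$ for all $\omega<d/s_n$.*

**Proof.** We have $b_k(0)=1$ and $\sigma((0,\lambda])\asymp\lambda^\omega$ for small $\lambda$. The upper bound follows from $b_k^2\leqslant\bar W_k\leqslant C\min\{1,(\lambda k^{s_n})^{-d/s_n}\}$. For the lower bound, Lemma 4(b) shows that $b_k$ is bounded away from zero when $\lambda\leqslant(c_0/k)^{s_n}$. ∎

**Proof of sufficiency in Theorem 3.** A function as in Eq. (1) starts at zero, has slopes $s_1,\dots,s_n$ on consecutive intervals of lengths $\ell_1,\dots,\ell_n\geqslant0$, and then has slope one. If all $\ell_j$ vanish, we use gradient descent.

Otherwise, for each $j$ with $\ell_j>0$, take the damped chain with parameters $j$ and $d=s_j\ell_j/2$, with a common $k_0$. Let $b_k$ be the product of their energies. Each energy is a quadratic form in $(P,Q)$ with coefficients in $\mathcal P$, and it equals one at $\lambda=0$. Thus $b_k$ is the output of a stable rational method, namely the Kronecker product of two copies of each chain.

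For $\lambda=k^{-s}$ with $s\geqslant1$, Eq. (4) gives $b_k^2\asymp k^{-\sum_j\ell_j(s_j-s)_+}$. The range $\lambda>1/k$ is cut off exponentially. Therefore

$$
E(\omega)=\min_{s\geqslant1}\Big[s\omega+\sum_j\ell_j(s_j-s)_+\Big],
$$

which is the prescribed function. ∎

## 4. Saturation

We now consider an arbitrary stable rational method, and let time $t$ be continuous. For a compact interval $J\subset(0,\infty)$, let

$$
\Omega_J=\{(t,\lambda):\ \lambda=t^{-s}\text{ for some }s\in J\}.
$$

All estimates on $\Omega_J$ are uniform as $\lambda\to0$. A quantity is *moderate* if it is $O(\lambda^{-C})$ for some $C$, and *negligible* if it is $O(\lambda^q)$ for every $q$. Propagators on $\Omega_J$ are taken forward in time, at fixed $\lambda$, between two points of $\Omega_J$.

We will often use the following consequence of Duhamel's formula. If a linear recursion or differential system has moderate propagators, then a negligible change of its coefficients changes them by a negligible amount. This holds because the time spent in $\Omega_J$ is moderate.

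The next lemma, proved in Appendix A, replaces the recursion by differential systems with a negligible error.

**Lemma 6 (Reduction to differential systems).** *For a stable rational method, there are finitely many distinct complex numbers $\mu$ of modulus one, and systems*

$$
dy/dt=M_\mu(1/t,\lambda)\,y,\tag{5}
$$

*with $M_\mu$ smooth near the origin and $M_\mu(0,0)$ nilpotent, such that the following hold.*

*(a) The propagators of Eq. (5) are moderate on every $\Omega_J$. Their inverses are moderate if $J\subset[1,\infty)$.*

*(b) For every $J$, there are moderate solutions $y_\mu(t,\lambda)$ such that, on $\Omega_J$,*

$$
b_k(\lambda)=\sum_\mu\mu^kc_\mu(1/k,\lambda)\,y_\mu(k,\lambda)+\text{negligible}.
$$

*Here the row vectors $c_\mu(\varepsilon,\lambda)$ are smooth after multiplication by a power of $\varepsilon$.*

*(c) There is an integer $k_1$ such that, whenever $[K,K+k_1]\times\{\lambda\}\subset\Omega_J$,*

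$$
\min_{K\leqslant k\leqslant K+k_1}\sum_\mu\|y_\mu(k,\lambda)\|\leqslant\lambda^{-C}\max_{K\leqslant k\leqslant K+k_1}|b_k(\lambda)|+\text{negligible}.
$$

By part (a), the dynamics can be run backward at polynomial cost up to time $1/\lambda$. This prevents the error from decaying faster than a fixed power.

**Proposition 7 (Saturation).** *Assume (A1). For a stable rational method, there is $\rho<\infty$ such that, for all large $K$,*

$$
\max_{K\leqslant k\leqslant K+k_1}\int_{1/(2\Lambda K)<\lambda\leqslant1/(2K)}b_k(\lambda)^2\,d\nu(\lambda)\geqslant K^{-\rho}.
$$

*In particular, $\max_{K\leqslant k\leqslant K+k_1}a_k\geqslant(2\Lambda)^{-\omega}K^{-\omega-\rho}$ for every $\omega>0$.*

**Proof.** We have $\partial_\lambda\Phi(k,k_0)=\sum_j\Phi(k,j+1)\,\partial_\lambda A_j\,\Phi(j,k_0)$. Stability thus bounds $b_k'$ on $[0,1]$ by a power of $k$. Hence there is $s_{\max}>2$ such that

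$$
\sup\{|b_k(\lambda)-1|:\ 0\leqslant\lambda\leqslant k^{-s_{\max}}\}\to0.\tag{6}
$$

Apply Lemma 6 with $J=[1,s_{\max}+1]$. At time $\lfloor\lambda^{-1/s_{\max}}\rfloor$, Eq. (6) and part (b) give $\sum_\mu\|y_\mu\|\geqslant\lambda^C$. By part (a), this bound persists up to time $1/\lambda$, with a larger $C$. Part (c) then gives $\max_{K\leqslant k\leqslant K+k_1}|b_k(\lambda)|\geqslant K^{-C}$ for every $\lambda$ in the domain of integration. That domain has $\nu$-mass bounded away from zero. ∎

## 5. Stable differential systems

We next study Eq. (5) in the region $\lambda t<1$. Our tools come from the formal theory of linear differential equations: splitting by the leading matrix (Wasow, 1965) and the irregularity of Katz (1970). We apply them after successive monomial changes of variables, as is done for meromorphic connections on surfaces (Sabbah, 2000; Kedlaya, 2010). The additional ingredient is Lemma 9, where stability enters.

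### 5.1 Charts

Let

$$
u=(\lambda t)^{1/2},\qquad x_n=(t^{n+1}\lambda^n)^{-1/2}\quad(n\geqslant0),
$$

so that $x_n=x_{n+1}u$. Along $\lambda=t^{-s}$, the variable $u$ is small when $s>1$, and $x_n$ is small when $s<s_n$. We use the following charts. The *range* of a chart is the set of $s$ for which both coordinates are small.

| Chart | $(X,Y)$ | Range | Order in $X$ | Order in $Y$ | Total order |
|---|---|---|---|---|---|
| $\mathcal C$ | $(t^{-1/2},\lambda^{1/2})$ | $(0,\infty)$ | not used | $\mathrm{val}_{s_0}$ | $\mathrm{val}_1$ |
| $\mathcal C_n$ | $(x_n,u)$ | $(1,s_n)$ | $\mathrm{val}_1$ | $\mathrm{val}_{s_n}$ | $\mathrm{val}_{s_{n+1}}$ |
| $\mathcal D_n$ | $(x_n,1/x_{n+1})$ | $(s_{n+1},s_n)$ | $\mathrm{val}_{s_{n+1}}$ | $\mathrm{val}_{s_n}$ | not used |

Each chart has a ring of formal series $R=\mathbb C[[X,Y]]$, with maximal ideal $\mathfrak m$. The last three columns name the orders of vanishing, extended to the fraction field of $R$. For a vector, we take the least order of an entry.

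If $\mathcal C_n$ has coordinates $(X,Y)$, its *subcharts* $\mathcal C_{n+1}$ and $\mathcal D_n$ have coordinates $(X/Y,Y)$ and $(X,Y/X)$. Likewise, $\mathcal C_0$ is the subchart $(X,Y/X)$ of $\mathcal C$. A series on a chart is a series on its subcharts, and the names of the valuations are consistent with these inclusions.

The four choices of sign for $t^{1/2}$ and $\lambda^{1/2}$ correspond to the four real quadrants of any chart. In every chart, $\vartheta=t\,\partial_t$ is a constant linear combination of $X\partial_X$ and $Y\partial_Y$. It therefore lowers none of the valuations.

A *system* on a chart is an equation $\vartheta y=Ny$, where $N$ has entries in $R[1/XY]$. It is *regular* if the entries lie in $R$. Two systems are *equivalent* if they are related by $y\mapsto Gy$, with $G$ invertible over $R[1/XY]$.

By Borel's lemma, every formal series is the Taylor series of a smooth function of real $(X,Y)$. We call this function a *realization*. If $J$ lies in the range of the chart, two realizations differ by a negligible amount on $\Omega_J$.

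We call a system *tame* if a realization has moderate propagators on all such $\Omega_J$, in all four quadrants. We call it *reversible* if the inverse propagators are moderate as well. These properties do not depend on the realization. They pass to equivalent systems, to subcharts, and to the blocks of a block-diagonal system. Regular systems are reversible, since $\log t=O(\log(1/\lambda))$ on $\Omega_J$.

### 5.2 Irregularity

Consider a system of size $m$. For a row vector $v$ over the fraction field of $R$, let $\nabla v=\vartheta v+vN$, so that $\vartheta(vy)=(\nabla v)y$. For one of the valuations $\mathrm{val}_s$, put

$$
\delta_j=\max\Big\{0,\ \sup_{v\neq0}\big(\mathrm{val}_s\,v-\mathrm{val}_s\nabla^jv\big)\Big\}.
$$

This sequence is subadditive. The *irregularity* is $\iota(s)=\lim_j\delta_j/j$. A change of basis alters $\delta_j$ by $O(1)$, so equivalent systems have the same irregularity.

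Over a field of characteristic zero with a nonzero derivation, every system has a *cyclic vector*, that is, a vector $v$ such that $v,\nabla v,\dots,\nabla^{m-1}v$ form a basis (Deligne, 1970, II.1.3). Clearing denominators, we may take $v\in R^m$. Write

$$
\nabla^mv=\sum_{j=1}^mg_j\nabla^{m-j}v.
$$

The following facts are of a standard type. We prove them in Appendix B.

**Lemma 8.**

*(a) We have $\iota(s)=\max\{0,\max_j(-\mathrm{val}_s(g_j)/j)\}$ and $\delta_j=j\,\iota(s)+O(1)$. In particular, $\iota(s)$ is unchanged in a subchart that carries $\mathrm{val}_s$.*

*(b) Let $a\geqslant1$ be an integer. If $X^aN$ has entries in $R$ and a nilpotent constant term, then the irregularity for the total order is less than $a$.*

*(c) Let $a\in\{0,1\}$. If the irregularity is at most $a$ for the order in $X$, and zero for the order in $Y$, then the system is equivalent to one for which $X^aN$ has entries in $R$.*

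*(d) If $XN$ has entries in $R$, then a change of basis over $R$ makes the system block-diagonal, with one block for each eigenvalue of $(XN)(0,0)$.*

In general, the irregularity is a rational number. Stability rules out fractional values.

**Lemma 9 (Integrality).** *For a tame system on $\mathcal C$ or $\mathcal C_n$, the irregularity $\iota$ for the total order is an integer.*

**Proof.** Suppose that $\iota\notin\mathbb Z$, so that $\iota>0$. By Lemma 8(a),

$$
g_j=Y^{-j\iota}\,\bar g_j(X/Y)+\text{terms of total order larger than }-j\iota .
$$

Here the $\bar g_j$ are rational functions, not all zero, and $\bar g_j=0$ whenever $j\iota\notin\mathbb Z$. In particular, $\bar g_1=0$.

Let $G$ have rows $v,\dots,\nabla^{m-1}v$. Choose a real $\xi\neq0$ such that the lowest homogeneous part of $\det G$ does not vanish at $(\xi,1)$, and such that the $\bar g_j(\xi)$ are finite and not all zero. Realize $N$ and $v$, and compute $G$ and the $g_j$ from these realizations. Then $f=vy$ solves $\vartheta^mf=\sum_jg_j\vartheta^{m-j}f$.

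For small $h>0$, start at $(X,Y)=\pm h(\xi,1)$ and let $\log t$ increase by $h^{\iota/2}$. On this segment, $(X,Y)=\pm h(\xi+o(1),1+o(1))$. Hence $G$ and $G^{-1}$ are bounded by powers of $1/h$, and so is the propagator, by tameness.

In the time variable $h^{-\iota}\log t$, the segment has length $h^{-\iota/2}$. The coefficients of the equation for $f$ converge uniformly to constants, with characteristic polynomial

$$
\chi_\pm(\zeta)=\zeta^m-\sum_{j:\ j\iota\in\mathbb Z}(\pm1)^{j\iota}\,\bar g_j(\xi)\,\zeta^{m-j}.
$$

A root with positive real part would give an expanding cone, which persists under small perturbations of the coefficients. Some solution would then grow by a factor $\exp(h^{-\iota/2}/C)$, which is impossible. Thus all roots of $\chi_\pm$ have non-positive real part. They sum to zero, since $\bar g_1=0$, so they are all purely imaginary.

The roots of $\chi_-$ are those of $\chi_+$ multiplied by $e^{\mathrm i\pi\iota}$, and they are not all zero. Hence $e^{\mathrm i\pi\iota}$ is real, a contradiction. ∎

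### 5.3 Normal form

We now show that the solutions can change behavior only at the scales $\lambda=t^{-s_n}$.

**Proposition 10 (Normal form).** *Let $N$ be a reversible system on $\mathcal C_n$ such that $x_nN$ has entries in $R$. For every large $n_*$, on each of the charts $\mathcal D_n,\dots,\mathcal D_{n_*-1},\mathcal C_{n_*}$, it is equivalent to*

$$
\bigoplus_j(\varphi_jI+N_j),
$$

*where the $N_j$ are regular and the scalars $\varphi_j$ have the following properties in that chart.*

*(i) We have $x_n\varphi_j\in R$, and its constant term is an eigenvalue of $(x_nN)(0,0)$.*

*(ii) For $i\neq j$, there is $l$ such that $x_l\in\mathfrak m$ and $x_l(\varphi_i-\varphi_j)$ is a unit of $R$.*

**Proof.** We use induction on the size $m$, for all $n$ at once. A decomposition with these properties on a chart gives one on its subcharts.

*Case 1: $(x_nN)(0,0)$ has several eigenvalues.* Split the system by Lemma 8(d), and apply the induction hypothesis to each block. For scalars from different blocks, (ii) holds with $l=n$, by (i).

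*Case 2: it has a single eigenvalue $\zeta$.* Put $\varphi=\operatorname{tr}(N)/m$, so that $x_n\varphi\in\zeta+\mathfrak m$. The determinant of the propagator is $\exp(m\int\varphi\,d\log t)$. Hence $N^\circ=N-\varphi I$ is also reversible. Its irregularity satisfies $\iota(1)\leqslant1$ and $\iota(s_n)=0$.

The constant term of $x_nN^\circ$ is nilpotent. Lemma 8(b) gives $\iota(s_{n+1})<1$, and Lemma 9 improves this to $\iota(s_{n+1})=0$. Let $n'\in\{n+1,n+2,\dots,\infty\}$ be maximal such that $\iota(s_j)=0$ for all integers $j\in[n,n']$. By Lemma 8(c), $N^\circ$ is equivalent to a regular system on each $\mathcal D_j$ with $n\leqslant j<n'$. This gives the decomposition on those charts, with the single scalar $\varphi$.

Suppose that $n'=\infty$, as happens when $m=1$. The valuation $\mathrm{val}_{s_j}$ gives weight $j-n$ to $x_n$ and weight one to $u$. Thus $\mathrm{val}_{s_j}(g)/j\to\mathrm{val}_1(g)$ for every $g\neq0$, and Lemma 8(a) gives $\iota(1)=\lim_j\iota(s_j)/j=0$. By Lemma 8(c), $N^\circ$ is equivalent to a regular system on $\mathcal C_n$, and we are done.

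Suppose that $n'<\infty$. By Lemma 8(c), $N^\circ$ is equivalent on $\mathcal C_{n'}$ to $x_{n'}^{-1}N'$, where $N'$ has entries in $R$. The matrix $N'(0,0)$ has two properties.

- It is not nilpotent. Otherwise Lemmas 8(b) and 9 would give $\iota(s_{n'+1})=0$.
- It has trace zero. A change of basis $G$ adds $\vartheta(\det G)/\det G$ to the trace of the system, and this lies in $R$ because $\det G$ is a monomial times a unit.

It therefore has several eigenvalues, and Case 1 applies on $\mathcal C_{n'}$. We add $\varphi$ to the resulting scalars. This preserves (ii), and (i) holds because $x_n/x_{n'}=u^{n'-n}\in\mathfrak m$. ∎

## 6. Quantization of the slopes

On the chart $\mathcal C$, Eq. (5) reads $\vartheta y=X^{-2}M_\mu(X^2,Y^2)y$. It is the same equation in all four quadrants, so it is tame by Lemma 6(a). Lemmas 8(b) and 9 give $\iota(1)\leqslant1$, and clearly $\iota(s_0)=0$.

By Lemma 8(c), the system is equivalent on $\mathcal C_0$ to one for which $x_0N$ has entries in $R$. It is reversible there, by Lemma 6(a). Proposition 10 thus applies with $n=0$, and we fix one $n_*\geqslant1$ that works for all $\mu$. The ranges of the resulting charts are

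$$
(1,s_{n_*}),\quad(s_{n_*},s_{n_*-1}),\quad\dots,\quad(s_2,s_1),\quad(s_1,\infty).\tag{7}
$$

On each of them, at fixed $\lambda$, the sequence $b_k(\lambda)$ is essentially a sum of powers of $k$ multiplied by oscillations that cannot cancel each other. Its envelope is then log-convex in $\log k$. The next lemma, proved in Appendix C, makes this precise in terms of

$$
\bar b(K,\lambda)=\frac1K\sum_{K\leqslant j<2K}b_j(\lambda)^2 .
$$

**Lemma 11 (Interpolation in time).** *Let $J$ be a compact subinterval of one of the intervals in Eq. (7), and let $\tau\in(0,1)$ and $q>0$. Suppose that $(k,\lambda)$ and $[K_\pm,2K_\pm]\times\{\lambda\}$ lie in $\Omega_J$, and that $k\asymp K_-^\tau K_+^{1-\tau}$. Then, for small $\lambda$,*

$$
b_k(\lambda)^2\leqslant(\log k)^C\big(\bar b(K_-,\lambda)+\lambda^q\big)^\tau\big(\bar b(K_+,\lambda)+\lambda^q\big)^{1-\tau}.
$$

**Proof of Theorem 2.** For $s\geqslant0$, define

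$$
\psi(s)=\lim_{\delta\to0^+}\ \limsup_{k\to\infty}\ \frac1{\log k}\log\int_{k^{-s-\delta}\leqslant\lambda\leqslant k^{-s+\delta}}b_k(\lambda)^2\,d\nu(\lambda).
$$

This function is upper semicontinuous and may take the value $-\infty$. Stability bounds it from above. We have $\psi(s)=0$ for $s>s_{\max}$ by Eq. (6), and $\psi(1)\geqslant-\rho$ by Proposition 7.

For $s'>s_{\max}$, the range $\lambda<k^{-s'}$ contributes $O(k^{-s'\omega})$ to $a_k$. Covering $[0,s']$ by finitely many short intervals and letting $s'\to\infty$, we obtain

$$
E(\omega)=\inf_{s\geqslant0}\,[s\omega-\psi(s)].\tag{8}
$$

In particular, $E$ is concave.

We claim that $\psi$ is convex on each interval in Eq. (7). Take $s_-<s<s_+$ in such an interval. Let $K_\pm=\lceil k^{s/s_\pm}\rceil$, and choose $\tau$ so that the weights

$$
\tau_-=\tau s/s_-,\qquad\tau_+=(1-\tau)s/s_+
$$

sum to one. Note that $\tau_-s_-+\tau_+s_+=s$.

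If $k^{-s-\delta}\leqslant\lambda\leqslant k^{-s+\delta}$ and $j\in[K_\pm,2K_\pm]$, then $\lambda=j^{-s_\pm+O(\delta)}$ for large $k$. We integrate the inequality of Lemma 11 over these $\lambda$ and apply Hölder's inequality. Letting $k\to\infty$ and then $\delta\to0$ gives

$$
\psi(s)\leqslant\tau_-\max\{\psi(s_-),-qs_-\}+\tau_+\max\{\psi(s_+),-qs_+\}.
$$

Letting $q\to\infty$ proves the claim.

By convexity and upper semicontinuity, the values of $\psi(s)-s\omega$ on a bounded interval in Eq. (7) do not exceed the larger of its values at the two endpoints. On $(2,\infty)$, the function $\psi$ is convex and eventually zero, so $\psi(2)\geqslant\psi(s)\geqslant0$ there. Eq. (8) therefore reduces to

$$
E(\omega)=\min\Big\{\min_{1\leqslant j\leqslant n_*}[s_j\omega-\psi(s_j)],\ \ \inf_{0\leqslant s\leqslant1}[s\omega-\psi(s)]\Big\}.\tag{9}
$$

The second term has slopes in $[0,1]$, which proves the statement on slopes. The bounds $\psi(2)\geqslant0$ and $\psi(1)\geqslant-\rho$ give $E(\omega)\leqslant\min\{2\omega,\omega+\rho\}$. ∎

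**Proof of necessity in Theorem 3.** If $E(\omega)\geqslant\omega$ for all $\omega$, then Eq. (8) gives $\psi(s)\leqslant(s-1)\omega$ for all $\omega>0$. Thus $\psi\leqslant0$, and $\psi=-\infty$ on $[0,1)$. Since $\psi(2)\geqslant0$, we have $\psi(2)=0$. Eq. (9) is then Eq. (1), with $\rho=-\psi(1)$ and $\kappa_j=\min\{-\psi(s_j),\rho\}$. ∎

## 7. Unstable recursions

The stability assumption cannot be removed. In exact arithmetic, a recursion may have exponentially growing modes that its initialization never excites. The following example is modeled on Laplace's integral for the Gegenbauer polynomials.

**Proposition 12 (Unstable acceleration).** *Assume (A1), and let $n\geqslant2$ and $s=2-1/n$. The polynomials*

$$
b_k(\lambda)=\frac{(1-\lambda)^k}{Z_k}\int_{\mathbb R}\Big(\frac{1+\mathrm i\sqrt\lambda\,x}{1+x^{2n}}\Big)^kdx,\qquad Z_k=\int_{\mathbb R}\frac{dx}{(1+x^{2n})^k},\qquad k\geqslant3,
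$$

*are produced by a rational method with memory $2n$. They satisfy $a_k\asymp k^{-s\omega}$ for every $\omega>0$.*

**Proof.** Let $g=1+\mathrm i\sqrt\lambda\,x$, $h=1+x^{2n}$, and $I_j(k)=\int x^jg^kh^{-k}dx$. Using $1=h-xh'/(2n)$ and $x^{2n-1}=h'/(2n)$, and integrating by parts, we get

$$
\begin{aligned}
2nk\,I_j(k+1)&=(2nk-j-1)I_j(k)+\big((2n-1)k-j-2\big)\,\mathrm i\sqrt\lambda\,I_{j+1}(k),\qquad0\leqslant j\leqslant2n-2,\\
2nk\,I_{2n-1}(k+1)&=(k+1)\,\mathrm i\sqrt\lambda\,I_0(k).
\end{aligned}
$$

Divide the $I_j$ with odd $j$ by $\mathrm i\sqrt\lambda$. All variables are then real polynomials in $\lambda$, and the coefficients lie in $\mathcal P$. Since $Z_{k+1}=(1-\frac1{2nk})Z_k$, the method is rational.

For large $k$, shift the contour to $x+\mathrm iy$ with $y=k^{-1/(2n)}$. On this line, $|h|\geqslant(1-C/k)(1+x^{2n}/2)$. Since $(1-\lambda)^2(1+2\lambda)\leqslant1$, we also have

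$$
(1-\lambda)|g|\leqslant(1-\sqrt\lambda\,y)\max\{1,|x|\}.
$$

For $|x|\geqslant1$, we have $|x|/(1+x^{2n}/2)\leqslant2^{-1/2}$. The integral of $[\max\{1,|x|\}/(1+x^{2n}/2)]^k$ is therefore $O(y)$, while $Z_k\asymp y$. Hence

$$
|b_k(\lambda)|\leqslant C\exp\big(-\sqrt{\lambda k^s}\big).
$$

On the real line, $|g^k-1|\leqslant k\sqrt\lambda\,|x|\,|g|^k$, and the same estimates give $|b_k(\lambda)-(1-\lambda)^k|\leqslant C\sqrt{\lambda k^s}$. Thus $b_k\geqslant1/2$ when $\lambda k^s$ is small enough. Integrating both bounds against $\sigma$ concludes the proof. ∎

These methods do not saturate, and for $n\geqslant3$ their slopes lie in the forbidden interval $(\frac32,2)$. By Theorem 2, no stable rational recursion produces the same iterates.

## 8. Conclusion

We have listed the scaling laws of all stable rational recursions that are never slower than gradient descent. Nesterov's family is optimal among them, and the remaining laws use the discrete slopes $1+1/n$. Several questions remain.

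- For methods that are slower than gradient descent at some spectral dimension, Theorem 2 describes the part of $E$ with slope larger than one. We have not classified the slopes below one.
- Memory $2n$ suffices for the slope $1+1/n$. We do not know whether it is necessary.
- The chains of Section 3 could be studied with additive or sampling noise, where partial acceleration is of particular interest (Yarotsky and Velikanov, 2024; Yarotsky, 2025).

## Appendix A. Proof of Lemma 6

We use one fact from commutative algebra, here and in Appendix B.

**Fact.** Let $R$ be a regular local ring of dimension two, with maximal ideal $\mathfrak m$. Let $L\subset\operatorname{Frac}(R)^m$ be a finitely generated $R$-module of rank $m$. Then

$$
\bar L=\{v\in\operatorname{Frac}(R)^m:\ \mathfrak m^jv\subset L\text{ for some }j\}
$$

is free of rank $m$. Indeed, $\bar L$ is the double dual of $L$, and reflexive modules over such a ring are free (Hartshorne, 1980, Corollary 1.4).

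**Step 1: removing unobserved variables.** We have $b_{k+j}=v_j(k)w_k$, with row vectors $v_j(k)=c_{k+j}^\top\Phi(k+j,k)\in\mathcal P^m$. Let $\mathcal V$ be the set of vectors in $\mathcal P^m$ that lie in the span of the $v_j$ over $\mathbb R(k,\lambda)$.

The quotient $\mathcal P^m/\mathcal V$ is torsion-free and $\mathcal P$ is a principal ideal domain, so $\mathcal V$ is a direct summand. A basis of $\mathcal V$ thus forms the rows of a matrix $\Pi_k$ that has a right inverse $\Pi_k^+$ over $\mathcal P$.

The map $v(k)\mapsto v(k+1)A_k$ preserves $\mathcal V$. For large $k$, the state $\Pi_kw_k$ therefore defines a rational method with the same output. Its propagators are $\Pi_k\Phi(k,j)\Pi_j^+$, so it is stable. We replace the method by this one.

The $v_j$ now span the whole space. Hence there is a nonzero polynomial $\Delta(k,\lambda)$ such that $\Delta w_k$ is a combination of finitely many $b_{k+j}$, with polynomial coefficients.

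Let $D$ be the degree of $\Delta$ in $k$. Its $D$-th finite difference in $k$ is a nonzero polynomial in $\lambda$ alone. For small $\lambda$, any $D+1$ consecutive integers thus include one at which $|\Delta|\geqslant\lambda^C$. For a suitable $k_1$, we obtain on $\Omega_J$

$$
\min_{K\leqslant k\leqslant K+k_1}\|w_k\|\leqslant\lambda^{-C}\max_{K\leqslant k\leqslant K+k_1}|b_k|.\tag{10}
$$

**Step 2: making the coefficients bounded.** Put $\varepsilon=1/k$, and let $\mathcal O$ be the ring of convergent power series in $(\varepsilon,\lambda)$. On row vectors, define

$$
\mathcal Tv=v\big(\tfrac\varepsilon{1+\varepsilon},\lambda\big)A_{1/\varepsilon}(\lambda).
$$

The images of the standard basis under $\mathcal T^j$ are the rows of $\Phi(k+j,k)$. For fixed $j$, their entries are polynomials in $\lambda$ that are $O(k^C)$ on $[0,1]$. So their poles at $\varepsilon=0$ have order at most $C$, independently of $j$.

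The $\mathcal O$-module $L$ generated by all these rows lies between $\mathcal O^m$ and $\varepsilon^{-C}\mathcal O^m$. It is therefore finitely generated. It is invariant under $\mathcal T$, and so is $\bar L$, because the substitution in $\mathcal T$ is an automorphism of $\mathcal O$.

A basis of $\bar L$ gives a change of variables that is invertible over $\mathcal O[1/\varepsilon]$. After it, the recursion matrix $A(\varepsilon,\lambda)$ is analytic at the origin.

**Step 3: separating the modes.** Write $A(0,0)$ in block-diagonal form. One block collects the eigenvalues of modulus less than one, in a basis where its norm is less than one. There is one further block for each remaining eigenvalue $\mu$.

We seek a formal series $G=I+\cdots$ such that $G(\frac\varepsilon{1+\varepsilon},\lambda)\,A\,G^{-1}$ is block-diagonal. The substitution only adds terms of higher degree. At each degree, the off-diagonal blocks of $G$ must therefore solve Sylvester equations with disjoint spectra, so $G$ exists. The block of $\mu$ becomes $\mu U_\mu$, with $U_\mu(0,0)$ unipotent.

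**Step 4: taking logarithms.** We construct a series $M_\mu$ such that the propagator of Eq. (5) from $k$ to $k+1$ has Taylor series $U_\mu$. Start with the nilpotent matrix $M_\mu(0,0)=\log U_\mu(0,0)$.

Adding a homogeneous term $M'$ to $M_\mu$ changes the propagator by $d\exp_{M_\mu(0,0)}(M')$, plus terms of higher degree. The differential of $\exp$ at a nilpotent matrix is invertible, so $M_\mu$ is determined degree by degree.

We now realize all series by smooth functions. On every $\Omega_J$, the change of variables and its inverse are moderate. The transformed recursion differs negligibly from a block-diagonal model, made of a strict contraction and of the unit-time propagators of Eq. (5) multiplied by $\mu$.

**Step 5: conclusion.** By stability, the model has moderate propagators. As $\operatorname{tr}M_\mu=o(1)$, taking determinants excludes $|\mu|>1$. Hence $|\mu|=1$, and Eq. (5) has moderate propagators.

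More precisely, $\operatorname{tr}M_\mu=O(1/t+\lambda)$. By Liouville's formula, a propagator ending at time $t$ has a determinant of modulus at least $t^{-C}e^{-C\lambda t}$. By Cramer's rule, its inverse is moderate when $\lambda t\leqslant1$. This proves (a).

For (b), extend $J$ slightly to the right, which adds earlier times. Start the model from the true state at the first integer time of the enlarged region. On $\Omega_J$, the contracting block is negligible, and the true state differs negligibly from the model state. This gives (b), and (c) follows from Eq. (10). ∎

## Appendix B. Proof of Lemma 8

**(a)** Let $\iota'$ be the claimed value. Let $Z$ be a coordinate of valuation one, and adjoin $Z^{\iota'}$ to the field. In the basis $Z^{j\iota'}\nabla^jv$, $0\leqslant j<m$, the system has matrix $Z^{-\iota'}N'$, where $N'$ has non-negative valuation. In this basis, $\nabla^j$ thus lowers valuations by at most $j\iota'$.

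If $\iota'>0$, then modulo terms of positive valuation, $N'$ is a companion matrix that is not nilpotent, and $Z^{j\iota'}\nabla^j$ acts on the basis as $(N')^j$. The drop $j\iota'$ is therefore attained on some basis vector. Returning to the original basis changes valuations by $O(1)$.

**(b)** Let $N_0=(X^aN)(0,0)$. For every $v\neq0$, the vector $X^a\nabla v-vN_0$ has larger total order than $v$. Since $N_0^m=0$, iterating gives $\delta_m\leqslant am-1$. Subadditivity gives $\iota\leqslant a-1/m$.

**(c)** Since $\vartheta X/X$ is constant, $(X^a\nabla)^j$ equals $X^{aj}$ times a polynomial of degree $j$ in $\nabla$ with constant coefficients. By (a), the images of the standard basis under all these operators lie in $(XY)^{-C}R^m$ for a single $C$.

They generate a finitely generated module $L\supset R^m$ that is invariant under $X^a\nabla$. The module $\bar L$ is invariant too, because $\vartheta$ preserves $\mathfrak m^j$ and

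$$
fX^a\nabla v=X^a\nabla(fv)-X^a(\vartheta f)v .
$$

A basis of $\bar L$ gives the required change of variables.

**(d)** Put $N'=XN$. After a constant change of basis, $N'(0,0)$ is block-diagonal with disjoint spectra. We solve $GN'+X\vartheta G=N''G$ degree by degree, with $G=I+\cdots$ and $N''$ block-diagonal. The operator $X\vartheta$ raises the degree, so each step reduces to Sylvester equations with disjoint spectra. ∎

## Appendix C. Proof of Lemma 11

We work in the chart whose range contains $J$, with positive square roots, and use the normal forms from Section 6.

**Step 1: the scalars can be taken purely imaginary.** Each system $\varphi_jI+N_j$ is reversible and $N_j$ is regular, so the scalar system $\varphi_j$ is reversible. Define $\operatorname{Re}\varphi_j$ coefficient by coefficient.

Suppose that $\operatorname{Re}\varphi_j\notin R$. For an irrational $s$ close enough to a suitable endpoint of the range, it has a unique dominant monomial along $\lambda=t^{-s}$, and this monomial is a negative power of $\lambda$. Integrating from $t$ to $2t$ contradicts reversibility.

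We may therefore move $\operatorname{Re}\varphi_j$ into $N_j$. This preserves properties (i) and (ii) of Proposition 10. Write $\varphi_j=\mathrm i\,\vartheta\Theta_j$ with $\Theta_j$ real, and index the blocks of all the systems by $j$. Lemma 6(b) becomes

$$
b_k(\lambda)=\sum_j\mu_j^k\,e^{\mathrm i\Theta_j(k)}f_j(k)+\text{negligible}.\tag{11}
$$

Here $f_j$ is the product of a realized row vector over $R[1/XY]$ and a moderate solution of the regular system $N_j$.

**Step 2: the amplitudes are sums of powers.** On $\Omega_J$, we have $N_j=N_j(0,0)+O(\lambda^\epsilon)$ for some $\epsilon>0$. Expand the solution around the flow $t^{N_j(0,0)}$ by iterating Duhamel's formula. The term of order $r$ is at most $\lambda^{-C}(C\lambda^\epsilon\log(1/\lambda))^r$, with $C$ independent of $r$.

We truncate this expansion and replace all realizations by Taylor polynomials of high order. For fixed $\lambda$, the coordinates $X$ and $Y$ are multiples of powers of $t$. Up to an error $O(\lambda^q)$ in Eq. (11), each $f_j$ thus belongs to

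$$
\mathcal E=\operatorname{span}\{t^\alpha(\log t)^r:\ \alpha\in\mathcal A,\ 0\leqslant r\leqslant r_0\}.
$$

The finite set $\mathcal A\subset\mathbb C$ and the integer $r_0$ depend on $q$ and $J$, but not on $\lambda$.

For $f=\sum f_{\alpha,r}t^\alpha(\log t)^r$, put $|f|_K=\max_{\alpha,r}|f_{\alpha,r}|K^{\operatorname{Re}\alpha}$. The space $\mathcal E$ is finite-dimensional and invariant under dilations. By equivalence of norms on $[1,2]$, the quantities $|f|_K$ and $\|f\|_K=\sup_{[K,2K]}|f|$ agree up to factors $(\log K)^C$. Moreover, by definition,

$$
|f|_k\leqslant C\,|f|_{K_-}^\tau\,|f|_{K_+}^{1-\tau}.\tag{12}
$$

**Step 3: different blocks are almost orthogonal.** Fix $i\neq j$ and $K\in\{K_-,K_+\}$. Let

$$
\phi_k=k\arg(\mu_i/\mu_j)+\Theta_i(k)-\Theta_j(k),\qquad d_k=\phi_{k+1}-\phi_k .
$$

We claim that the partial sums of $e^{\mathrm i\phi_k}$ over $[K,2K]$ are uniformly $o(K)$. By property (i), the increments of each $\Theta_j$ are $O(k^{-1/2})$.

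If $\mu_i\neq\mu_j$, then $d_k$ tends to a constant outside $2\pi\mathbb Z$. The claim follows by summing over blocks of large fixed length.

If $\mu_i=\mu_j$, then property (ii) gives $d_k=(\zeta+o(1))/(k\,x_l)$, with $\zeta\neq0$ and $x_l=o(1)$. Hence $d_k\to0$ and $K|d_k|\to\infty$. On a block of length $\lceil2\pi/|d_k|\rceil=o(K)$ starting at $k$, the increments are $(1+o(1))d_k$. The phases on this block are within $o(1)$ of an arithmetic progression that makes one full turn, so the average of $e^{\mathrm i\phi}$ over the block is $o(1)$. This proves the claim.

The total variation of $f\in\mathcal E$ on $[K,2K]$ is $O(\|f\|_K)$. Summation by parts therefore gives

$$
\frac1K\sum_{K\leqslant k<2K}e^{\mathrm i\phi_k}f_i(k)\overline{f_j(k)}=o(1)\,\|f_i\|_K\|f_j\|_K .
$$

By equivalence of norms, the mean of $|f_j(k)|^2$ over the same integers is at least $\|f_j\|_K^2/C$. Expanding the square in Eq. (11), we obtain

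$$
\sum_j\|f_j\|_K^2\leqslant C\big(\bar b(K,\lambda)+\lambda^q\big).\tag{13}
$$

**Step 4: conclusion.** Eq. (11) gives $b_k(\lambda)^2\leqslant(\log k)^C\max_j|f_j|_k^2+C\lambda^q$. We bound $|f_j|_k$ by Eq. (12), and then $|f_j|_{K_\pm}$ by Eq. (13). Since $\log K_\pm\asymp\log k$, the lemma follows. ∎
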